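# A Short Proof of Sample Efficiency for Linearly Realizable MDPs with Limited Revisiting

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Chen, Chi, Gu and Wei (2021) showed that a Markov decision process (MDP) with a linear optimal Q-function and a sub-optimality gap can be learned with polynomially many samples when earlier states may be revisited. This paper gives a short, self-contained analysis of their algorithm, LinQ-LSVI-UCB. Once the algorithm is written as a recursion, optimism reduces to one invariant, and one sum of squares bounds both the regret and the number of revisits.

The original statement needs a correction. It scores each episode by the policy of its last path, and we show that the stated regret bound can then fail. Scoring the policy of the first path changes no sample and no estimate. With this change we prove the theorem under its original hypotheses and with its original constants, and save a factor $\sqrt H$ in the regret. For the last-path policies we prove the original bound after a longer burn-in, whose exponent in the gap is optimal.

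## 1 Introduction

Reinforcement learning (RL) in very large state spaces is feasible only when the problem has some low-dimensional structure. Whether a given structure helps can depend on how the learner is allowed to collect samples.

### 1.1 Linearly realizable $Q^\star$ and state revisiting

Suppose that the optimal Q-function of an MDP with horizon $H$ is linear in $d$ known features. The sample complexity then varies sharply with the setting.

- *Without a gap*, exponentially many samples may be needed, even with a generative model (Weisz et al., 2021).
- *With a sub-optimality gap $\Delta$*, a generative model makes the problem tractable (Du et al., 2020a), but ordinary online interaction does not (Wang et al., 2021).
- *With a gap and state revisiting*, the problem is again tractable (Li et al., 2021).

Our subject is the last result. Consider a run of LinQ-LSVI-UCB with $N$ episodes, $K-N$ revisits, $T$ samples and bonus constant $c_\beta\ge 8$. Theorem 1 of Li et al. (2021) asserts that

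$$K-N\le \frac{4c_\beta^2d^2H^5\log^2\frac{KH}{\delta}}{\Delta^2},\tag{1}$$

and that, with probability at least $1-\delta$,

$$\frac{\mathsf{Regret}(N)}{N}\le 8c_\beta\sqrt{\frac{d^2H^7\log^2\frac{HT}{\delta}}{T}}\qquad\text{if}\qquad N\ge\frac{4c_\beta^2d^2H^5\log^2\frac{HT}{\delta}}{\Delta^2}.\tag{2}$$

### 1.2 Our contributions

- *A simpler proof.* We prove (1) and a stronger form of (2), with the same sampling rule, estimator and bonus, for the policy in force when each episode begins. The only probabilistic inequalities quoted are Hoeffding's lemma and the inequalities of Markov and Ville.
- *A necessary correction.* The original pseudocode reports the policy of each episode's last path. We do not prove (2) as printed for that policy, because it is false, already for $H=d=2$. Its conclusion does hold after a burn-in that scales as $\Delta^{-4}$, and no smaller exponent suffices.

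## 2 Model and assumptions

We write $\|x\|_A=\sqrt{x^\top Ax}$ and $[H]=\{1,\dots,H\}$. Logarithms are natural.

### 2.1 Basics of Markov decision processes

The MDP has finite state and action spaces, transition kernels $P_h$, and deterministic rewards $r_h(s,a)\in[0,1]$ for $h\in[H]$. Let $V_h^\pi$ be the value function of a policy $\pi$. The optimal functions $V_h^\star$ and $Q_h^\star$ take values in $[0,H]$ and satisfy

$$Q_h^\star(s,a)=r_h(s,a)+\mathbb E_{s'\sim P_h(\cdot\mid s,a)}V_{h+1}^\star(s'),\qquad V_h^\star(s)=\max_aQ_h^\star(s,a),\qquad V^\star_{H+1}=0.$$

### 2.2 Key assumptions

**Assumption 1.** There are known features $\varphi_h(s,a)\in\mathbb R^d$ and unknown vectors $\theta_h^\star$ such that, for all $s,a,h$,

$$Q_h^\star(s,a)=\langle\varphi_h(s,a),\theta_h^\star\rangle,\qquad\|\varphi_h(s,a)\|_2\le1,\qquad\|\theta_h^\star\|_2\le2H\sqrt d.$$

**Sub-optimality gap.** Put $g_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$. The learner knows the smallest positive value $\Delta\in(0,H]$ taken by these gaps. If there is no positive gap, every policy is optimal and there is nothing to learn.

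### 2.3 RL under sampling with state revisiting

Episode $n$ begins at an arbitrary state $s_1^{(n)}$, and the learner runs the MDP to step $H$. It may then return to any state seen in that episode and run to step $H$ again, as often as it wishes. Each run is called a *path*.

With $K$ paths in total there are $K-N$ revisits. Each executed action counts as one sample, so $K\le T\le KH$. The learner reports one policy $\pi^{(n)}$ per episode and incurs

$$\mathsf{Regret}(N)=\sum_{n=1}^N\Big(V_1^\star(s_1^{(n)})-V_1^{\pi^{(n)}}(s_1^{(n)})\Big).$$

We assume $NH\ge2$. The remaining case $N=H=1$ is also excluded in Li et al. (2021, Lemma 3).

## 3 Algorithm and main results

### 3.1 Algorithm

For each step $h$, LinQ-LSVI-UCB keeps a list $\mathcal D_h$, a matrix $\Lambda_h$ and a vector $\theta_h$, which start as $\emptyset$, $I$ and $0$. They determine the bonus and the Q-estimate

$$b_h(s,a)=\beta\|\varphi_h(s,a)\|_{\Lambda_h^{-1}},\qquad Q_h(s,a)=\min\{\langle\varphi_h(s,a),\theta_h\rangle+b_h(s,a),\,H\}.$$

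By convention, $\theta_{H+1}=\theta^\star_{H+1}=0$ and $\Lambda_{H+1}=I$. Episode $n$ consists of the call $\mathsf{Visit}(1,s_1^{(n)})$.

> **Algorithm 1 (LinQ-LSVI-UCB in recursive form).** $\mathsf{Visit}(h,s)$:
>
> 1. If $h=H+1$, return the zero vector.
> 2. Choose $a\in\arg\max Q_h(s,\cdot)$ by a fixed tie-breaking rule. Record $x=\varphi_h(s,a)$ and $b=b_h(s,a)$.
> 3. Draw $s'\sim P_h(\cdot\mid s,a)$ and set $x'=\mathsf{Visit}(h+1,s')$.
> 4. Append $(x,r_h(s,a),x')$ to $\mathcal D_h$. Summing over $(x_i,r_i,x_i')\in\mathcal D_h$, update
> $$\Lambda_h\leftarrow I+\sum_ix_ix_i^\top,\qquad\theta_h\leftarrow\Lambda_h^{-1}\sum_ix_i\big(r_i+\langle x_i',\theta_{h+1}\rangle\big).$$
> 5. If $h\ge2$ and $b\ge\Delta/2$, revisit $s$ by going back to line 2. Otherwise return $x$.

This draws the same samples and performs the same updates as Algorithm 2 of Li et al. (2021). The descent through line 3 is their sampling routine. The ascent through lines 4 and 5 is their backtracking loop.

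**The bonus parameter.** The original formula for $\beta$ contains the number of paths $K$, which is unknown before the run. We let any number $K_0\ge N$, fixed in advance, play this role:

$$\beta=c_\beta\sqrt{dH^4\ell},\qquad\ell=\log\frac{K_0H}{\delta}\ge\log 2.$$

The choice $K_0=N$ is always available.

**The reported policy.** The policy of a path is the greedy policy with respect to $\{Q_h\}$ when that path starts. We write $\mathsf{Regret}_{\rm first}$ or $\mathsf{Regret}_{\rm last}$ according to whether $\pi^{(n)}$ is the policy of the first or the last path of episode $n$.

### 3.2 Theoretical guarantees

**Theorem 1.** *Suppose that Assumption 1 holds, $c_\beta\ge8$ and $0<\delta<1$. Set*

$$L=\log\frac{H\max\{K,K_0\}}{\delta},\qquad R=\frac{4c_\beta^2d^2H^5L^2}{\Delta^2}.$$

*For any initial states, Algorithm 1 terminates and $K-N\le R$. Moreover, with probability at least $1-\delta$, both of the following hold.*

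*(a) If $N\ge R$, then*

$$\mathsf{Regret}_{\rm first}(N)\le\frac{10c_\beta^2d^2H^5L^2}{\Delta}\qquad\text{and}\qquad\frac{\mathsf{Regret}_{\rm first}(N)}N\le8c_\beta\sqrt{\frac{d^2H^6L^2}{T}}.$$

*(b) If $N\ge R\max\{1,2H/\Delta^2\}$, then*

$$\frac{\mathsf{Regret}_{\rm last}(N)}N\le8c_\beta\sqrt{\frac{d^2H^7L^2}{T}}.$$

**Comparison to the original statement.** Suppose $K_0\le K$, which covers both $K_0=N$ and $K_0=K$. Then $L=\log(KH/\delta)\le\log(HT/\delta)$. Hence the revisit bound is exactly (1), and part (a) gives (2) with $H^6$ in place of $H^7$.

The extra burn-in in part (b) cannot be dropped.

**Proposition 1.** *Let $H=d=2$, and fix $c_\beta\ge8$ and $p\in(2,4)$. For all large integers $K_0$ and all $\delta\in[1/K_0,1/4]$, there are an MDP obeying Assumption 1 with gap $\Delta=K_0^{-1/p}$ and a fixed sequence of initial states with the following property. For every $N\in[K_0/2,K_0]$, the condition on $N$ in (2) holds, yet*

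$$\mathbb P\big(\mathsf{Regret}_{\rm last}(N)\ge N^{2/p}\big)\ge1/2.$$

In this setting (2) would give regret $O(\sqrt N\log N)$, a contradiction. The step that fails in Li et al. (2021, Section 5.1) is the treatment of their term $\xi_2$ as a martingale. After a revisit, the policy appearing in that term depends on the transition that is being centered.

**Comparison to the original proof.** Two ideas are inherited from Li et al. (2021): a small bonus certifies an optimal action, and regression errors add up across steps without amplification. The simplifications are as follows.

- *Bookkeeping.* The recursion removes the path indices and the nested sets of paths that run through the original analysis.
- *Optimism.* The original proof tracks three error vectors. It runs a recursion for in-sample errors inside a backward induction for pointwise errors. We track one number per step and check one inequality per update.
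- *Regret.* The original proof unrolls a value recursion across the nested sets, and then estimates a bonus term and a transition term. We reuse the sum of squares that counts the revisits and apply Markov's inequality once.

## 4 Additional related works

**Local access to a simulator.** Recursive exploration for linear $Q^\star$ with a gap appears in Du et al. (2020b), for deterministic transitions. Mhammedi et al. (2024) use recursive search under coverability assumptions. Yin et al. (2022) study local access when every policy has a linear Q-function, and Ke et al. (2026) remove the simulator in that model when transitions are deterministic. These works treat other algorithms under other hypotheses. We know of no analysis of (1) and (2) besides the original one.

**Techniques.** The algorithm descends from LSVI-UCB (Jin et al., 2020). Lemmas 2 and 3 below are small variants of the elliptical potential lemma and the self-normalized bound in Abbasi-Yadkori et al. (2011). The latter rests on the method of mixtures (de la Peña et al., 2004). We include both proofs.

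Bounding a gap by its square divided by $\Delta$ is a device from linear bandits (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Writing regret as an expected sum of gaps is standard in gap-dependent RL (Yang et al., 2021; He et al., 2021). Li et al. (2021) also use this identity, for a separate bound on the expected regret.

## 5 Analysis

We use three facts that can be read directly from Algorithm 1.

- **(F1)** Between lines 2 and 4 of a call at step $h$, only later steps are sampled or updated. So $\Lambda_h$ is unchanged during this interval, and the samples of step $h$ are stored in the order in which they are drawn.
- **(F2)** For $h<H$, the vectors $x_i'$ in $\mathcal D_h$ are the features of distinct entries of $\mathcal D_{h+1}$. For $h=H$ they vanish. In both cases $\sum_ix_i'x_i'^\top\preceq\Lambda_{h+1}$.
- **(F3)** Each path draws at most one sample per step, so $|\mathcal D_h|\le K$. Also $\det\Lambda_h\le(1+|\mathcal D_h|)^d$, because the features have norm at most one.

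### 5.1 Main steps for proving Theorem 1

We take $H\ge2$, so that $\log(1+K)\le L$, and treat $H=1$ in Remark 1. The definitions give

$$H^4\le\beta^2\qquad\text{and}\qquad4\beta^2dHL\le\Delta^2R.\tag{3}$$

**Step 1: the bonus dominates the gap.** The following lemma is proved in Appendix A.1.

**Lemma 1.** *With probability at least $1-\delta/2$, the following holds. If $K\le2K_0$, then every execution of line 2 satisfies $g_h(s,a)\le2b$.*

**Step 2: bounding the number of state revisits.** The next lemma is deterministic and is proved in Appendix A.2.

**Lemma 2.** *The bonuses $b^{(1)},\dots,b^{(m)}$ recorded for the first $m$ entries of $\mathcal D_h$ satisfy*

$$\sum_{i=1}^m\min\{2b^{(i)},H\}^2\le(4\beta^2+H^2)\,d\log(1+m).$$

A sample that triggers a revisit contributes at least $\Delta^2$ to this sum. The right-hand side is $o(m)$, so line 5 cannot loop forever and the algorithm terminates. Revisits occur only at steps $2,\dots,H$. Therefore, by (F3) and (3),

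$$K-N\le\frac{(H-1)(4\beta^2+H^2)dL}{\Delta^2}\le\frac{4\beta^2dHL}{\Delta^2}\le R.$$

**Step 3: bounding the regret.** Let $\rho_n$ be the $n$-th term of $\mathsf{Regret}_{\rm first}$, and let $G_n\in[0,H^2]$ be the sum of the gaps along the first path of episode $n$. Write $\mathbb E_n$ for expectation given the history at the start of that episode.

The first path is a fresh trajectory of the reported policy, so telescoping the Bellman equation gives $\mathbb E_nG_n=\rho_n$. Since $e^{-u}\le1-u/2$ on $[0,1]$,

$$\mathbb E_n\,e^{-G_n/H^2}\le1-\frac{\rho_n}{2H^2}\le e^{-\rho_n/(2H^2)}.$$

Thus $\exp\big(\sum_n(\rho_n/2-G_n)/H^2\big)$ has mean at most one. By Markov's inequality, with probability at least $1-\delta/2$,

$$\mathsf{Regret}_{\rm first}(N)\le2\sum_nG_n+2H^2\log\frac2\delta.\tag{4}$$

From now on, work on the intersection of this event with that of Lemma 1, and suppose $N\ge R$. Step 2 gives $K\le2N\le2K_0$. Every gap is zero or lies in $[\Delta,H]$, so every sample obeys

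$$g_h(s,a)\le\frac{g_h(s,a)^2}{\Delta}\le\frac{\min\{2b,H\}^2}{\Delta}.$$

Summing over all samples and using Lemma 2 gives $\sum_nG_n\le(4\beta^2+H^2)dHL/\Delta$. Also $\log(2/\delta)\le L\le dHL/\Delta$. Substituting into (4) and applying (3), we obtain

$$\mathsf{Regret}_{\rm first}(N)\le\frac{(8\beta^2+4H^2)dHL}{\Delta}\le\frac{10\beta^2dHL}{\Delta}\le\frac52\Delta R.\tag{5}$$

This is the first bound in part (a).

**Step 4: sample complexity.** Since $T\le KH\le2NH$,

$$\Delta\sqrt{R/N}=2c_\beta\sqrt{d^2H^5L^2/N}\le2\sqrt2\,c_\beta\sqrt{d^2H^6L^2/T}.\tag{6}$$

Divide (5) by $N$, use $R/N\le\sqrt{R/N}$, and apply (6). As $5\sqrt2<8$, this completes part (a).

For part (b), the first and last paths coincide in every episode without a revisit. Hence

$$\mathsf{Regret}_{\rm last}(N)\le\mathsf{Regret}_{\rm first}(N)+H(K-N)\le\tfrac72HR.$$

The hypothesis of (b) gives $R/N\le\Delta\sqrt{R/N}/\sqrt{2H}$. By (6), the average regret is then at most $7c_\beta\sqrt{d^2H^7L^2/T}$. ∎

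**Remark 1.** If $H=1$, then $K=N\ge2$ and $G_n=\rho_n$, so (4) is not needed. Since $\log(1+K)\le2L$, the same summation bounds the regret by $2(4\beta^2+1)dL/\Delta\le\frac52\Delta R$. Step 4 is unchanged.

### 5.2 Analysis for the last-path policies (proof of Proposition 1)

This subsection plays no part in the proof of Theorem 1. We construct an MDP in which revisiting one successor of the initial state spoils the greedy action at the other successor.

**The instance.** Put

$$M=\frac{4\beta^2}{\Delta^2},\qquad m=\lfloor M/4\rfloor,\qquad t_n=\frac M4+3n\quad(0\le n\le m),\qquad f(\lambda)=1-\frac1\lambda+\frac\beta{\sqrt\lambda}.$$

Then $t_n\le M$. The function $f$ is positive and strictly decreasing on $[1,\infty)$, and $f(t_n)\le1+\Delta$. Also $M=O(K_0^{2/p}\log K_0)=o(K_0)$, so $m\le N$ and $\Delta\le1/2$ for large $K_0$.

There are two actions. At step 2 the features are as below. The reward is the first coordinate of the feature, so $\theta_2^\star=e_1$.

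| State | Action 1 | Action 2 |
|---|---|---|
| $\mathsf x_n$, $0\le n\le m$ | $\sqrt{t_n/M}\,e_1$ | $0$ |
| $\mathsf y_n$, $1\le n\le m$ | $\sqrt{t_0/M}\,e_1=\frac12e_1$ | $\frac{f(t_n)}{2\beta}\,e_2$ |

Episode $n\le m$ starts at a state that leads to $\mathsf x_n$ or $\mathsf y_n$ with equal probability, under either action. All later episodes start at a state that leads to $\mathsf x_0$. At step 1 the two actions earn $\Delta$ and $0$, and we take $\varphi_1=\frac12Q_1^\star e_1$ and $\theta_1^\star=2e_1$. Assumption 1 holds. The positive gaps at step 2 are at least $1/2$, so the minimum gap is $\Delta$.

**The run.** As long as only action 1 has been played at step 2, we have $\Lambda_2=\mathrm{diag}(\lambda,1)$ and $\theta_2=(1-1/\lambda)e_1$ for some $\lambda\ge1$. This has three consequences.

- Action 1 is chosen at every $\mathsf x_n$.
- At $\mathsf y_n$ the two Q-estimates are $\min\{f(\lambda)/2,2\}$ and $f(t_n)/2<1$. So action 1 is chosen if $\lambda<t_n$, and action 2 if $\lambda>t_n$.
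- The feature $\sqrt{t/M}\,e_1$ has bonus $\frac\Delta2\sqrt{t/\lambda}$. Playing it triggers a revisit exactly when $\lambda\le t$, and raises $\lambda$ by $t/M\in[1/4,1]$.

We claim that episode $n\le m$ plays only action 1 at step 2 and ends with $t_0<\lambda\le t_n+2$. By induction, or because $\lambda=1$ when $n=1$, the episode starts with $\lambda\le t_{n-1}+2<t_n$.

- If it reaches $\mathsf y_n$, action 1 is chosen. Any revisit starts with $\lambda\le t_0+1/4<t_n$, so action 1 is chosen again. The episode ends with $t_0<\lambda<t_n+1/4$.
- If it reaches $\mathsf x_n$, revisits continue until a path starts with $t_n<\lambda\le t_n+1$. That path is the last, and the episode ends with $\lambda\le t_n+2$.

This proves the claim. In the second case, the last-path policy selects action 2 at $\mathsf y_n$, so its regret in episode $n$ is at least $\frac12\cdot\frac12$.

The two cases are decided by independent fair coins. With probability at least $1/2$, the second case occurs at least $m/2$ times, and then

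$$\mathsf{Regret}_{\rm last}(N)\ge m/8\ge\Delta^{-2}\ge N^{2/p}.$$

After episode $m$ there are no revisits, since $\lambda>t_0$. Up to that point $\lambda\le M+2$, so $K-N\le4M+4$ and $T=O(K_0)$. The threshold on $N$ in (2) is therefore $O(K_0^{2/p}\log^2K_0)$, which is below $N$ for large $K_0$. ∎

**Remark 2.** The failure does not come from a mismatch between $K_0$ and $K$. Take $\delta=1/K_0$. The number of revisits depends only on the first $m$ episodes and has at most $4M+5$ possible values. Some value $j$ therefore occurs together with the large-regret event with probability at least $1/(8M+10)>\delta$. For $N=K_0-j$, we have $K=K_0$ on this event.

## 6 Discussion

Written as a recursion, LinQ-LSVI-UCB is a stack of $H$ linear bandit learners. Each passes only certified optimal actions to the preceding step, and one sum of squared bonuses pays for both its mistakes and its revisits. The main conclusion of Li et al. (2021), that revisiting removes the exponential barrier, stands with the sample complexity they stated.

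Two questions remain. Our counterexample varies the initial state, and we do not know whether (2) holds for last-path policies when that state is fixed. We also do not know the optimal dependence of the number of revisits on $d$ and $H$.

## A Proof of technical lemmas

### A.1 Proof of Lemma 1

**Step 1: the noise.** For an entry $i$ of $\mathcal D_h$, drawn as the transition $(s_i,a_i,s_i')$, define

$$\xi_i=r_i+V_{h+1}^\star(s_i')-Q_h^\star(s_i,a_i),\qquad\text{and let}\qquad Z_h=-\theta_h^\star+\sum_{i\in\mathcal D_h}x_i\xi_i.$$

Given everything that precedes the draw of $s_i'$, the vector $x_i$ is known and $\xi_i$ has mean zero. Also $|\xi_i|\le H$.

Number all transitions in the order in which they are drawn. Apply Lemma 3 below with $\eta=\delta/(2H)$ and $S_0=-\theta_h^\star$, using zero terms for transitions at other steps and after termination. By (F1), every pair $(Z_h,\Lambda_h)$ arising in the run is one of the pairs $(S_t,A_t)$ in that lemma.

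Take a union bound over $h$ and use (F3). With probability at least $1-\delta/2$, if $K\le2K_0$, then at all times and for all $h$,

$$\|Z_h\|^2_{\Lambda_h^{-1}}\le H^2\Big(4d+d\log(1+2K_0)+2\log\frac{2H}\delta\Big)\le13H^2d\ell\le\Big(\frac\beta H\Big)^2.\tag{7}$$

Here we used $4\le6\ell$, $\log(1+2K_0)\le3\ell$ and $\log(2H/\delta)\le2\ell$. The rest of the proof is deterministic.

**Step 2: the invariant.** We show, by induction over the updates in the order they occur, that

$$\|\theta_h-\theta_h^\star\|_{\Lambda_h}\le(H-h+1)\,\beta/H\qquad\text{for all }h\in[H+1].\tag{8}$$

Initially $\Lambda_h=I$ and $\theta_h-\theta_h^\star=Z_h$, so (8) follows from (7).

While (8) holds, Cauchy–Schwarz gives $|\langle\varphi_h,\theta_h\rangle-Q_h^\star|\le b_h$, and hence $Q_h^\star\le Q_h\le Q_h^\star+2b_h$. The action chosen in line 2 then satisfies

$$V_h^\star(s)\le\max_{a'}Q_h(s,a')=Q_h(s,a)\le Q_h^\star(s,a)+2b.\tag{9}$$

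This is the assertion of the lemma, so it remains to check that an update at step $h$ preserves (8).

If $h<H$, each $x_i'$ was returned for an earlier choice with $2b<\Delta$. By (9), that action is optimal. Therefore $\langle x_i',\theta_{h+1}^\star\rangle=V_{h+1}^\star(s_i')$, and this also holds trivially for $h=H$. Write $v=\theta_h-\theta_h^\star$ and $w=\theta_{h+1}-\theta_{h+1}^\star$ for the errors just after the update. Line 4 becomes

$$\Lambda_hv=Z_h+\sum_ix_i\langle x_i',w\rangle.$$

Take the inner product with $v$. By Cauchy–Schwarz, (7) and (F2),

$$\|v\|_{\Lambda_h}^2=\langle v,Z_h\rangle+\sum_i\langle x_i,v\rangle\langle x_i',w\rangle\le\|v\|_{\Lambda_h}\Big(\frac\beta H+\|w\|_{\Lambda_{h+1}}\Big).$$

The update leaves the other steps unchanged, so $\|w\|_{\Lambda_{h+1}}\le(H-h)\beta/H$. This gives (8). ∎

### A.2 Proof of Lemma 2

Let $u_i=(b^{(i)}/\beta)^2$ and $\gamma_i=\min\{2b^{(i)},H\}$, so that $u_i\ge\gamma_i^2/(4\beta^2)$. By (F1), storing the $i$-th sample multiplies $\det\Lambda_h$ by $1+u_i$. By (F3),

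$$d\log(1+m)\ge\sum_{i=1}^m\log(1+u_i)\ge\sum_{i=1}^m\frac{u_i}{1+u_i}\ge\sum_{i=1}^m\frac{\gamma_i^2}{4\beta^2+H^2}.\qquad∎$$

### A.3 Auxiliary lemma

**Lemma 3.** *Let $(\mathcal F_t)$ be a filtration. Suppose that $x_t\in\mathbb R^d$ is $\mathcal F_{t-1}$-measurable, and that $\xi_t\in[-H,H]$ is $\mathcal F_t$-measurable with $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$. For a fixed $S_0\in\mathbb R^d$, put $S_t=S_0+\sum_{i\le t}x_i\xi_i$ and $A_t=I+\sum_{i\le t}x_ix_i^\top$. Then, for $0<\eta<1$, with probability at least $1-\eta$,*

$$\|S_t\|_{A_t^{-1}}^2\le\|S_0\|_2^2+H^2\big(\log\det A_t+2\log(1/\eta)\big)\qquad\text{for all }t\ge0.$$

*Proof.* Hoeffding's lemma states that $\mathbb Ee^{uX}\le e^{u^2/2}$ for every real $u$ and every centered $X\in[-1,1]$. Hence, for each $z\in\mathbb R^d$,

$$\exp\Big(\frac{\langle z,S_t\rangle}H-\frac12\sum_{i\le t}\langle z,x_i\rangle^2\Big)$$

is a nonnegative supermartingale. So is its average over $z\sim\mathcal N(0,I)$, which by completing the square equals

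$$W_t=(\det A_t)^{-1/2}\exp\big(\|S_t\|^2_{A_t^{-1}}/(2H^2)\big).$$

Ville's inequality for nonnegative supermartingales gives $\mathbb P(\sup_tW_t\ge W_0/\eta)\le\eta$. Taking logarithms proves the claim. ∎
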